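\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\newcommand{\betahat}{\hat{\beta}}
\newcommand{\cv}{\mathrm{cv}^2}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks
\title{The Detection Boundary for Heteroskedasticity in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much heteroskedasticity can be detected in a Gaussian linear regression with $p\ge n$ covariates, $s$ nonzero coefficients, and an arbitrary bounded variance function. Let $L=\log(ep/n)$, and let $sL$ be at most a small multiple of $n$. When the covariance matrix of the covariates is known, the minimax separation rate for the squared coefficient of variation of the error variance is
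\[
\frac1{\sqrt n}+\frac{s^2L}{n^2}\log\Big(1+\frac{n\sqrt p}{s^2L}\Big).
\]
It is attained by a polynomial-time test that does not use $s$ and whose size requires no sparsity. When the covariance matrix is unknown, a sample-split Lasso test attains the same rate for $s\le (n^2p)^{1/4-\gamma}$, for any fixed $\gamma>0$. The lower bound uses heteroskedastic models whose response is exactly normal. We also locate the sparsity at which consistent testing ends. It is of order $n/\log p$ if $p\geq n^{2+\gamma}$, but of order $n$ if $p\le n^{2-\gamma}$ and the covariance matrix is known.
\end{abstract}

\section{Introduction}
Homoskedasticity is among the most frequently tested assumptions of regression analysis. For tests in econometrics, see \cite{bp}, \cite{white}, and \cite{koenker}. For tests in statistics, see \cite{cw} and \cite{dm}. These tests were designed for a number of covariates $p$ that is small relative to the sample size $n$.

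For large $p<n$, \cite{ly} introduced a test based on the coefficient of variation of the squared least squares residuals; see also \cite{bpy}. For $p>n$, \cite{sb} applied residual prediction tests to the problem, and \cite{shinkyu} proposed the Lasso-based coefficient of variation test (LCVT). He derived its null distribution for Gaussian covariates and errors when the number $s$ of nonzero coefficients is $o(\sqrt n/(\log p)^2)$, and he studied its power by simulation. Coefficient of variation tests are attractive because they need no model for the variance function.

However, these results do not say which departures from homoskedasticity can be detected when $p>n$, how much sparsity is necessary, or whether a better test exists. The closest answer we know is due to \cite{kk}, who treated nonparametric regression on a one-dimensional grid. For Gaussian errors, an $a$-H\"older mean, and arbitrary variances, they obtained the squared separation rate $n^{-1/2}+n^{-4a}$. We know of no corresponding result for high-dimensional regression.

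In this study, we answer these questions for the Gaussian model. We find the minimax rate up to constants, including all logarithms. It has three phases, which are listed in Table \ref{tab}. In the first, not knowing the coefficients costs nothing. In the second, the rate is the square of the Lasso's mean squared prediction error. In the third, it no longer depends on $s$. In particular, if $p$ is proportional to $n$ and the covariance matrix is known, the rate is $n^{-1/2}$ even for $s$ proportional to $n$.

\begin{table}[h]
\centering
\caption{Minimax rates when $p\ge n$ and $s\log(ep/n)\le c_0n$. Here $\gamma>0$ is fixed, and the last row assumes a known covariance matrix.}
\label{tab}
\begin{tabular}{ll}
\midrule
Sparsity & Rate\\ \midrule
$s\le n^{3/4}/\log p$ & $n^{-1/2}$\\
$n^{3/4}/\log p\le s\le (n^2p)^{1/4-\gamma}$ & $(s\log p/n)^2$\\
$s\ge (n^2p)^{1/4}/\sqrt{\log(ep/n)}$ & $\sqrt p/n$\\ \midrule
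\end{tabular}
\end{table}

The second and third phases arise because a part of the mean that is too weak to estimate can cancel the excess kurtosis of the errors. This is related to Cantelli's question of whether $Z+\varphi(Z)\xi$ can be normal for independent standard normal $Z,\xi$ and nonconstant $\varphi\ge0$. \cite{drvy} gave examples in which the scale involves additional randomness, and \cite{kleptsyn} gave one in which it does not. We use an explicit bivariate example of the first kind, in which one of the two inverse regressions is also exactly linear.

The rates $s\log p/n$ and $\sqrt p/n$ are familiar from signal detection and variance estimation (\citealt{itv}, \citealt{dicker}, \citealt{vg}), and the form of our logarithm resembles that of \cite{cct}. In those problems the transition occurs near $s=\sqrt p$. Ours occurs near $(n^2p)^{1/4}$, which is larger when $p<n^2$. In between, the least favorable coefficients are easily distinguished from zero, so two nontrivial mixtures must be compared. \cite{cv} compared mixtures in sparsity testing by matching the moments of two priors. We keep the same prior under both hypotheses, and we reduce the comparison to the overlap of two posterior draws by a logarithmic Sobolev inequality.

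The paper proceeds as follows. Section 2 describes the model and the tests. Section 3 states the assumptions and the theorems. Section 4 concludes, and the appendix contains the proofs.

\section{Model and Test Statistic}
We begin with notation. We write $\|a\|$, $\|a\|_1$, and $\|a\|_\infty$ for the usual vector norms. The vector $a_J$ agrees with $a$ on $J$ and is zero elsewhere. Let $\phi_\Gamma$ be the $N(0,\Gamma)$ density, $\Phi$ the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Total variation distance is denoted by $\TV$. The positive constants $C$ and $c$ may change between occurrences, and they never depend on $n$, $p$, $s$, $\beta_0$, or $\sigma(\cdot)$.

We observe independent copies of
\begin{equation}
Y_i=X_i^T\beta_0+\epsilon_i,\qquad \epsilon_i=\sigma(X_i)\xi_i,\qquad i=1,\ldots,n, \label{model}
\end{equation}
where $X_i\in\mathbb R^p$ has covariance matrix $\Sigma$, and $p\ge n$. The vector $\beta_0$ has at most $s$ nonzero components, of any magnitude. Let $V=\sigma(X_1)^2$ and $\bar V=EV$. We measure heteroskedasticity by $\cv=\Var(V)/\bar V^2$, and we test
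\[
H_0:\ \sigma(\cdot)\text{ is constant}\qquad\text{against}\qquad H_1(t):\ \cv\ge t.
\]
The size of a test is its largest rejection probability under $H_0$. Its power against $H_1(t)$ is its smallest rejection probability under $H_1(t)$. Define
\[
L=\log(ep/n),\qquad \psi=\psi(n,p,s)=\frac1{\sqrt n}+\frac{s^2L}{n^2}\log\Big(1+\frac{n\sqrt p}{s^2L}\Big).
\]

Take disjoint sets of observations $I_1,\ldots,I_6$, each of size $n_1=\lfloor n/6\rfloor$. On $I_1$ we compute the square-root Lasso (\citealt{bcw}):
\begin{equation}
\betahat\in\mathop{\rm argmin}_{\beta}\Big\{\frac1{n_1}\sum_{i\in I_1}(Y_i-X_i^T\beta)^2\Big\}^{1/2}+\lambda\|\beta\|_1. \label{lasso}
\end{equation}
We choose a minimizer with at most $n_1$ nonzero components. One exists because minimizing $\|\beta\|_1$ for given fitted values is a linear program with $n_1$ equality constraints. Put $\delta=\beta_0-\betahat$ and $R_i=Y_i-X_i^T\betahat$ for $i\notin I_1$. Below, $K$ is a fixed constant that is sufficiently large in terms of the constants in Section 3.

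The first test is a \emph{split LCVT}. Let $\lambda=K\sqrt{\log p/n}$ and
\[
T=\frac{(n-n_1)^{-1}\sum_{i\notin I_1}R_i^4}{\{(n-n_1)^{-1}\sum_{i\notin I_1}R_i^2\}^2}-1.
\]
The test rejects if $T$ exceeds the $1-\alpha$ quantile of the same statistic computed from independent standard normal variables. Given $I_1$, the statistic $T-2$ estimates a multiple of
\[
\Var(V)+2\delta^TA\delta,\qquad A=E[(V-\bar V)X_1X_1^T].
\]
The second term can be negative, and it can cancel the first.

The second test, which we call the \emph{corrected test}, reduces this term. It uses $\Sigma$. Let $\lambda=K\sqrt{L/n}$ and
\[
\hat\delta^{(b)}=\Sigma^{-1}\frac1{n_1}\sum_{i\in I_b}X_iR_i,\qquad b=2,3,4.
\]
For $n\le k\le p$, let $J_k$ be the union of the support of $\betahat$ and the indices of the $k$ largest $|\hat\delta^{(2)}_j|$. Define two estimators of $\delta$ by
\[
d=\hat\delta^{(3)}_{J_n},\qquad d'=\hat\delta^{(4)}_{J_k},
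\]
and put $u_i=X_i^Td$ and $u_i'=X_i^Td'$. Pair each $i\in I_5$ with a distinct $l\in I_6$, and let
\begin{align*}
H_i&=\tfrac13R_i^4-R_i^2R_l^2-\tfrac23(u_i+u_i')(R_i^3-3R_iR_l^2)+2u_iu_i'(R_i^2-R_l^2)-4u_iR_i\,u_l'R_l,\\
T_k&=\sum_{i\in I_5}H_i\Big/\Big(\sum_{i\in I_5}H_i^2\Big)^{1/2}.
\end{align*}
Lemma \ref{identity} shows that the conditional mean of $H_i$ is $\Var(V)+2(\delta-d)^TA(\delta-d')$. Increasing $k$ lowers the bias and raises the variance. Leaving a product of two independent estimation errors is an idea from higher-order estimation and double cross-fitting (\citealt{robins}, \citealt{nr}). Let $k_j=\lceil pe^{1-2^j}\rceil$ for the integers $j\ge0$ with $2^j\le L$. The corrected test rejects if
\[
T_n>z_{\alpha/2}\qquad\text{or}\qquad T_{k_j}>z_{\alpha2^{-j-2}}\ \text{ for some }j.
\]
Neither test uses $s$ or $\bar V$.

\section{Theoretical Results}
We use two assumptions. The first concerns the errors.
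\begin{as}
\textup{The $\xi_i$ are independent standard normal variables, independent of the covariates. The function $\sigma(\cdot)$ is measurable, and $0<\sigma(x)^2\le B\bar V$ for all $x$ and a fixed $B\ge2$.}
\end{as}
No smoothness or sparsity is imposed on $\sigma(\cdot)$. Normality is assumed in \cite{ly} and \cite{shinkyu} as well. Some knowledge of the law of $\xi_i$ is needed against arbitrary variances, as \cite{kk} showed in their model. The second assumption concerns the covariates.
\begin{as}
\textup{The $X_i$ are independent $N(0,\Sigma)$ vectors. The eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$ that contains $1$.}
\end{as}
Under these assumptions, the size of a test is not the obstacle. Under $H_0$, the law of the data matrix $(X,Y)$ is invariant under left multiplication by orthogonal matrices, and the in-sample Lasso residual vector is equivariant. Its direction is therefore uniform on the sphere. Thus even the original LCVT, with a fixed penalty, has a null distribution that does not depend on $\beta_0$. Sparsity matters for power, and our first theorem says how much.

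\begin{thm}\label{lower}
For every $\eta\in(0,1)$ there is a $c>0$, depending only on $\eta$, with the following property. Suppose that Assumptions 1 and 2 hold with $\Sigma=I$, and that $s\ge2$ and $sL\le n/2$. Then the power of any test against $H_1(c\psi)$ exceeds its size by at most $\eta$.
\end{thm}
The variance functions in the proof are simple. They take three values and depend on at most three linear combinations of the covariates. The coefficient vector has two parts, with squared norms of order $sL/n$ and $(s/n)\log(1+n\sqrt p/(s^2L))$. The second term of $\psi$ is their product. The corrected test attains this bound.

\begin{thm}\label{upper}
Suppose that Assumptions 1 and 2 hold and that $\Sigma$ is known. Let $\alpha,\eta\in(0,1)$.
\begin{itemize}
\item[(i)] Under $H_0$, for every $\beta_0\in\mathbb R^p$, the corrected test rejects with probability at most $\alpha+C\log(2L)/\sqrt n$.
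\item[(ii)] There are $c_0,C>0$ such that, for all large $n$ and $sL\le c_0n$, its power against $H_1(C\psi)$ is at least $1-\eta$.
\end{itemize}
\end{thm}
Theorems \ref{lower} and \ref{upper} show that $\psi$ is the minimax separation rate, and that adapting to $s$ costs only a constant. Part (i) remains true if an incorrect $\Sigma$ is used in the test. The next theorem shows that $\Sigma$ is not needed at all in the first two phases.

\begin{thm}\label{unknown}
Suppose that Assumptions 1 and 2 hold. Let $\alpha,\eta\in(0,1)$. The split LCVT has size exactly $\alpha$ for every $\beta_0$ and $\Sigma$. There are $c_0,C>0$ such that, for all large $n$ and $s\log p\le c_0n$, its power against
\[
H_1\big(C\{n^{-1/2}+(s\log p/n)^2\}\big)
\]
is at least $1-\eta$. If also $2\le s\le(n^2p)^{1/4-\gamma}$ for a fixed $\gamma>0$, this rate is of order $\psi$, so it is the minimax rate for unknown $\Sigma$.
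\end{thm}
When $p\ge n^{2+\gamma}$, the last condition holds, with a smaller $\gamma$, for every $2\le s\le n$. Finally, we ask where consistent testing ends.

\begin{thm}\label{end}
Suppose that Assumptions 1 and 2 hold, $s\ge2$, and $\log p=o(n)$. Fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] Let $p\ge n^{2+\gamma}$. If $s\log p=o(n)$, the power of the split LCVT against $H_1(t)$ tends to one for every fixed $t>0$. If $\liminf s\log p/n>0$ and $\Sigma=I$, then for every $\eta>0$ there is a fixed $t>0$ such that, for large $n$, no test has power against $H_1(t)$ exceeding its size by more than $\eta$.
\item[(ii)] Let $p\le n^{2-\gamma}$, let $\Sigma$ be known, and let $s\le\gamma n/1000$. There is a test whose size tends to $\alpha$ and whose power against $H_1(n^{-\gamma/4})$ tends to one.
\item[(iii)] If $s\ge n$, no test has power exceeding its size against any nonempty $H_1(t)$.
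\end{itemize}
\end{thm}
In part (ii), heteroskedasticity is detected even when $s\log(p/s)/n\to\infty$, where $\beta_0$ cannot be estimated consistently. That test uses best subset selection, and we do not claim that it runs in polynomial time.

\section{Conclusion}
We obtained the minimax rate for testing homoskedasticity against arbitrary bounded variance functions in sparse Gaussian regression, together with tests that attain it. The rate is governed by the extent to which an unestimated mean can conceal the kurtosis of the errors. We have not determined the rate for unknown $\Sigma$ when $s$ is near or above $(n^2p)^{1/4}$, nor the best constant in Theorem \ref{end}(ii). The constants in our tests have not been optimized, and their finite-sample performance remains to be studied.

\section*{Appendix}
We use Mehler's formula. If $W$ and $W'$ are jointly normal standard vectors with $EWW'^T=qI$, then $Ef(W)f(W')=\sum_jq^j\|f_j\|_{L^2}^2$, where $f_j$ is the Hermite component of $f$ of degree $j$. We also use the Gaussian logarithmic Sobolev inequality (\citealt{gross}): for a standard normal vector $W$ and a smooth $f>0$,
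\[
E[f\log f]-Ef\log Ef\le\tfrac12E[f\,\|\nabla\log f\|^2].
\]

\subsection*{A. Proof of Theorem \ref{lower}}
In this part, $C$ denotes an absolute constant. We first construct one observation.

Let $0<r_2\le r_1\le1/10$, $r=(r_1,r_2)^T$, $\tau=1-\|r\|^2$, and $a=r_1r_2/4$. Define
\[
D=\frac14\begin{pmatrix}-r_2/r_1&1\\1&0\end{pmatrix},\qquad
\Gamma_\pm=\frac{I\mp D}2,\qquad
\pi_\pm(z)=\frac{\phi_{\Gamma_\pm}(z)}{12\,\phi_I(z)},\quad z\in\mathbb R^2.
\]
Then
\begin{equation}
\Gamma_--\Gamma_+=D,\qquad Dr=(0,r_1/4)^T,\qquad r^TDr=a. \label{D}
\end{equation}
The eigenvalues of $\Gamma_\pm$ lie in $[1/4,3/4]$. Hence $\pi_\pm\le1/3$ and $\|\nabla\pi_\pm\|\le C$. Let $Z\sim N(0,I_2)$. Given $Z$, let $S=\pm1$ with probabilities $\pi_\pm(Z)$, and let $S=0$ otherwise. With an independent $\xi\sim N(0,1)$, put
\[
Y=r^TZ+\sqrt{\tau+aS}\,\xi,\qquad Y^0=r^TZ+\sqrt\tau\,\xi .
\]
Let $F_1$ be the law of $(Z,Y)$ and $F_0$ the law of $(Z,Y^0)$.

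Write $h_a(\epsilon)=\phi_{\tau+a}(\epsilon)/\phi_\tau(\epsilon)-1$. For $|a|\le1/400$ and $\tau\in[0.98,1]$, Taylor's formula in $a$ gives
\begin{equation}
|h_a(\epsilon)|+|h_a'(\epsilon)|\le C|a|e^{\epsilon^2/16},\qquad
|h_a(\epsilon)+h_{-a}(\epsilon)|\le Ca^2e^{\epsilon^2/16}. \label{h}
\end{equation}
The density of $F_1$ with respect to $F_0$ is $1+\zeta$, where
\[
\zeta(z,y)=\pi_+(z)h_a(y-r^Tz)+\pi_-(z)h_{-a}(y-r^Tz).
\]
Since $h_{\pm a}\ge-1$, we have $1+\zeta\ge1/3$.

\begin{lem}\label{one}
Let $(Z,Y)$ have law $F_0$ or $F_1$. Put $W=Z-rY$, and let $\ell_y$ be the density of $W$ given $Y=y$ with respect to $N(0,I_2)$. Then
\begin{itemize}
\item[(a)] $Y\sim N(0,1)$ and $E[YW]=0$;
\item[(b)] $E[W_1|Y]=0$ and $E\{E[W_2|Y]^2\}\le Cr_1^4r_2^2$;
\item[(c)] $E\int(\ell_Y-1)^2\phi_I\le Cr_1^4$;
\item[(d)] $E[Y^2\|\nabla\log\ell_Y(W)\|^2]\le Cr_1^4$.
\end{itemize}
\end{lem}
\begin{proof}
Under $F_0$, $Y$ is standard normal and $W\sim N(0,I-rr^T)$ is independent of $Y$. Call the corresponding density $\ell^0$. It satisfies
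\[
\ell^0\le\tau^{-1/2},\qquad \int(\ell^0)^2\phi_I=(1-\|r\|^4)^{-1/2},\qquad \nabla\log\ell^0(w)=-rr^Tw/\tau .
\]
All claims for $F_0$ follow.

For $F_1$, put $\tau_\pm=\tau+r^T\Gamma_\pm r\in[0.98,1]$. By \eqref{D}, $\tau_-=\tau_++a$. Each of the events $\{S=\pm1\}$ has probability $1/12$, and $Z\sim N(0,\Gamma_\pm)$ given $S=\pm1$. Therefore, given $S=\pm1$, we have $Y^0\sim N(0,\tau_\pm)$ and $Y\sim N(0,\tau_\mp)$. On $\{S=0\}$, $Y=Y^0$. Passing from $Y^0$ to $Y$ thus exchanges two mixture components of equal weight, so $Y\sim N(0,1)$. Also $E[YZ]=r$. This proves (a).

For a centered normal pair with $\Var(Y)=t$, we have $E[Z|Y=y]\phi_t(y)=-\mathrm{Cov}(Z,Y)\phi_t'(y)$. We apply this to $(Z,Y)$ and to $(Z,Y^0)$ on each of the events $\{S=\pm1\}$ and subtract. This gives
\[
E[W|Y=y]\,\phi_1(y)=\tfrac1{12}Dr\,\{\phi'_{\tau_-}(y)-\phi'_{\tau_+}(y)\}.
\]
The difference in braces is at most $Ca(1+|y|^3)\phi_1(y)$ in absolute value. Now (b) follows from \eqref{D}.

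Because $Y$ has the same law under $F_0$ and $F_1$, we have $\ell_y(w)=\ell^0(w)\{1+\zeta(w+ry,y)\}$. Under $F_0$, $Y-r^TZ\sim N(0,\tau)$, so \eqref{h} yields $E_{F_0}[\zeta^2+Y^2\|\nabla_z\zeta\|^2]\le Ca^2$. The left side of (c) is at most $2\int(\ell^0-1)^2\phi_I+2\tau^{-1/2}E_{F_0}\zeta^2$. The left side of (d) is at most
\[
2\tau^{-2}\|r\|^4E_{F_1}[Y^2\|W\|^2]+2E_{F_0}\big[Y^2\|\nabla_z\zeta\|^2/(1+\zeta)\big].
\]
Since $a\le r_1^2$, both are at most $Cr_1^4$.
\end{proof}

Next, we hide $Z$ among the covariates. Take two disjoint groups of coordinates, each made of $m$ blocks of length $N$. For $g=1,2$, let $v_g$ have the entry $m^{-1/2}$ at one uniformly chosen position in each block of group $g$, and zeros elsewhere. All choices are independent. Put $v=(v_1,v_2)$ and $\beta_v=r_1v_1+r_2v_2$.

For $F\in\{F_0,F_1\}$, let $P_F$ be the following law of $X\in\mathbb R^{n\times2mN}$ and $Y\in\mathbb R^n$. Draw $v$. Draw the triples $(v_1^TX_i,v_2^TX_i,Y_i)$ independently from $F$. Let the components of the $X_i$ orthogonal to $v_1,v_2$ be independent standard normal. Let $Q$ be the law obtained by drawing $v$, $Y\sim N(0,I_n)$, and a standard normal matrix $G$ independently, and setting $X=Y\beta_v^T+G$. The vectors $v_1,v_2$ are not observed.

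\begin{lem}\label{mix}
Let $n\ge4$ and $t_g=nr_g^2/m$. For every $\eta>0$ there is an $M\ge1$, depending only on $\eta$, such that for $F\in\{F_0,F_1\}$,
\[
\TV(P_F,Q)\le\eta+Cr_1^2+(e^{M\mathcal E}-1)^{1/2},
\]
where
\[
\mathcal E=\frac{nr_1^4r_2^2}{N}e^{Mt_2}+\Big(\frac{nr_1^4}{N^2}+\frac{nr_1^4}{Nm}\Big)e^{Mt_1}.
\]
\end{lem}
\begin{proof}
By Lemma \ref{one}(a), $(v,Y)$ has the same law under $P_F$ and $Q$. Condition on it. Put $G=X-Y\beta_v^T$ and $\mathbf W=(Gv_1,Gv_2)\in\mathbb R^{n\times2}$, with rows $W_{(i)}$. The density of $P_F$ with respect to $Q$ is then $\mathcal L(\mathbf W)=\prod_i\ell_{Y_i}(W_{(i)})$. Let $\bar y=Y/\|Y\|$ and $\Pi=I-\bar y\bar y^T$. Let $\bar P$ be the law obtained on replacing $\mathcal L$ by
\[
\bar{\mathcal L}(\Pi\mathbf W)=E_Q[\mathcal L\,|\,v,Y,\Pi\mathbf W].
\]

\emph{Step 1: $P_F$ is close to $\bar P$.} For fixed $\Pi\mathbf W$, apply the logarithmic Sobolev inequality to $\mathcal L$ as a function of $\mathbf W^T\bar y\in\mathbb R^2$. The Kullback--Leibler divergence of $P_F$ from $\bar P$, given $(v,Y)$, is then at most
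\[
\frac1{2\|Y\|^2}E_{P_F}\Big[\Big\|\sum_ib_i\Big\|^2\,\Big|\,Y\Big],\qquad b_i=Y_i\nabla\log\ell_{Y_i}(W_{(i)}).
\]
Integration by parts gives $E[\nabla\log\ell_Y(W)|Y]=E[W|Y]$. By Lemma \ref{one}(a) and (d), the $b_i$ are therefore independent and centered, with $E\|b_i\|^2\le Cr_1^4$. Pinsker's inequality, the Cauchy--Schwarz inequality, and $E\|Y\|^{-2}=1/(n-2)$ give $\TV(P_F,\bar P)\le Cr_1^2$.

\emph{Step 2: reduction to posterior overlaps.} Observing $(Y,X)$ is equivalent to observing $(Y,U,\Pi X)$, where
\[
U=X^T\bar y=\|Y\|\beta_v+G^T\bar y .
\]
Under both $\bar P$ and $Q$, the vector $G^T\bar y$ is standard normal and independent of $\Pi G=\Pi X$, given $(v,Y)$. Hence $(v,Y,U)$ has the same law under $\bar P$ and $Q$. Under $Q$, given $(v,Y,U)$, the columns of $\Pi X$ are independent standard normal vectors in $\bar y^\perp$. The likelihood ratio of the observed data is thus the average of $\bar{\mathcal L}(\Pi Xv)$ over the posterior law of $v$ given $(Y,U)$.

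Let $v,v'$ be two conditionally independent draws from this posterior, and let $q_g=v_g^Tv_g'\in[0,1]$. Let $\chi^2_Y$ be the chi-square divergence of $\bar P$ from $Q$ given $Y$. Mehler's formula, applied in each of the two groups, gives
\[
1+\chi_Y^2=E\Big[\sum_{j,l\ge0}q_1^jq_2^l\,\|\bar{\mathcal L}_{jl}\|_{L^2}^2\,\Big|\,Y\Big].
\]
Here the subscript denotes the Hermite component of degree $j$ in the first column of $\mathbf W$ and degree $l$ in the second. Express $\mathbf W$ in an orthonormal basis of $\mathbb R^n$ that starts with $\bar y$. Then $\bar{\mathcal L}$ is obtained from $\mathcal L$ by deleting the Hermite terms that involve the first row. Hence $\|\bar{\mathcal L}_{jl}\|_{L^2}\le\|\mathcal L_{jl}\|_{L^2}$.

Let $c_{jl}(y)$ be the coefficients of $\ell_y$ in the orthonormal Hermite basis. We have $c_{00}=1$, $c_{10}=0$, and $c_{01}(y)=E[W_2|Y=y]$. Also $q_1^jq_2^l\le q_1^2+q_2^2$ if $j+l\ge2$. Since $\mathcal L$ is a product,
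\begin{equation}
1+\chi_Y^2\le E\Big[\prod_{i=1}^n\sum_{j,l}q_1^jq_2^lc_{jl}(Y_i)^2\,\Big|\,Y\Big]
\le E\big[e^{\Lambda_1q_2+\Lambda_2q_1^2+\Lambda_2q_2^2}\,\big|\,Y\big], \label{chi}
\end{equation}
where $\Lambda_1=\sum_ic_{01}(Y_i)^2$ and $\Lambda_2=\sum_i\int(\ell_{Y_i}-1)^2\phi_I$. By Lemma \ref{one} and Markov's inequality, there is an $M_1=M_1(\eta)$ such that, with probability at least $1-\eta$,
\begin{equation}
\|Y\|^2\le M_1n,\qquad\Lambda_1\le M_1nr_1^4r_2^2,\qquad\Lambda_2\le M_1nr_1^4. \label{good}
\end{equation}
Fix such a $Y$. Then $\Lambda_1/m\le M_1t_2$ and $\Lambda_2/m\le M_1t_1$.

\emph{Step 3: the overlaps.} The prior and the likelihood of $U$ both factor over the blocks. Therefore $mq_g$ is binomial with parameters $(m,\theta_g)$, where $\theta_g$ is the probability that two posterior draws choose the same position in one block. In a block of group $g$, we observe $N$ independent unit normal variables $U_1,\ldots,U_N$. The one at the true position has mean $\mu=r_g\|Y\|/\sqrt m$, and the others have mean zero.

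The true position and a posterior draw have the same joint law as two posterior draws. By symmetry we may take the true position to be the first. The inequality between the harmonic and arithmetic means gives
\[
\theta_g=E\frac{e^{\mu U_1}}{\sum_je^{\mu U_j}}\le\frac1{N^2}\sum_jEe^{\mu(U_1-U_j)}\le\frac{e^{2\mu^2}}N\le\frac{e^{2M_1t_g}}N.
\]
If $mq$ is binomial with parameters $(m,\theta)$ and $b\ge0$, then
\begin{equation}
\log Ee^{bq}\le b\theta e^{b/m},\qquad
\log Ee^{bq^2}\le b\big(\theta^2e^{4b/m}+\theta e^{2b/m}/m\big). \label{bin}
\end{equation}
The first bound follows from $\log Ee^{bq}\le m\theta(e^{b/m}-1)$. For the second, let $E^*$ denote expectation under the law tilted by $e^{bq^2}$. Nonnegativity of the Kullback--Leibler divergence gives $\log Ee^{bq^2}\le bE^*q^2$. The function $2bq-bq^2$ increases on $[0,1]$, so this law is stochastically dominated by the law tilted by $e^{2bq}$. The latter is binomial with success probability at most $\theta e^{2b/m}$. This proves \eqref{bin}.

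Apply H\"older's inequality with three equal exponents to \eqref{chi}, and use \eqref{good}, \eqref{bin}, and $t_2\le t_1$. We obtain $\log(1+\chi_Y^2)\le M\mathcal E$ for a suitable $M$. Thus $\TV(\bar P,Q)\le\eta+(e^{M\mathcal E}-1)^{1/2}$, and Step 1 completes the proof.
\end{proof}

The variance in \eqref{model} must be a function of the covariates, whereas $S$ involves additional randomness. We take that randomness from the remaining covariates $\tilde X_i\in\mathbb R^{p_0}$, where $p_0=p-2mN$. Let $v_3$ be uniform on $\{\pm p_0^{-1/2}\}^{p_0}$. Put $Z_i=(v_1^TX_i,v_2^TX_i)^T$ and
\begin{equation}
S_i=1\{2\Phi(|v_3^T\tilde X_i|)-1<\pi_+(Z_i)\}-1\{2\Phi(|v_3^T\tilde X_i|)-1>1-\pi_-(Z_i)\}. \label{S}
\end{equation}
Let $P_1$ be the mixture over $(v_1,v_2,v_3)$ of the models \eqref{model} with $\Sigma=I$, $\beta_0=\beta_v$, and $\sigma(X_i)^2=\tau+aS_i$. From now on, $P_F$ and $Q$ are extended by independent standard normal $\tilde X_i$.

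\begin{lem}\label{hide}
If $p_0\ge n/2$ and $a$ is smaller than an absolute constant, then $\TV(P_1,P_{F_1})\le Ca$. The same holds if instead $r=0$, $\tau=1$, $\pi_\pm=1/3$, $a$ is a free parameter, and $\tilde X_i=X_i$.
\end{lem}
\begin{proof}
By convexity we may fix $v_1$ and $v_2$. For one observation and given $v_3$, the likelihood ratio of the first law to the second is
\[
f_{v_3}=\{1+h_{aS_i}(Y_i-r^TZ_i)\}/(1+\zeta).
\]
Under the second law, $\tilde X_i$ is independent of $(Z_i,Y_i)$, and $E[f_{v_3}|Z_i,Y_i]=1$. Moreover, $E(f_{v_3}-1)^2\le Ca^2$ by \eqref{h} and $1+\zeta\ge1/3$. Since $f_{v_3}$ is an even function of $v_3^T\tilde X_i$, Mehler's formula gives $Ef_{v_3}f_{v_3'}\le1+Ca^2(v_3^Tv_3')^2$. For independent $v_3$ and $v_3'$, the variable $v_3^Tv_3'$ is sub-Gaussian with variance proxy $1/p_0$. The chi-square divergence for $n$ observations is therefore at most
\[
Ee^{Cna^2(v_3^Tv_3')^2}-1\le(1-2Cna^2/p_0)^{-1/2}-1\le C'a^2.\qedhere
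\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to find a mixture over $H_0$ and a mixture over $H_1(c\psi)$ that are within total variation distance $\eta$. Let $\Psi(x)=x\log(1+\sqrt p/(nx))$, so that $\psi=n^{-1/2}+\Psi(s^2L/n^2)$. The function $\Psi$ is increasing and concave, with $\Psi(0+)=0$ and $\Psi\le\sqrt p/n$. Choose
\[
m=\min\big\{\lfloor s/2\rfloor,\ \lfloor(n\sqrt p/L)^{1/2}\rfloor\big\}\ge1,\qquad
x=\frac{m^2L}{n^2},\qquad\nu=\frac{\sqrt p}{nx}\ge1 .
\]
If $m=\lfloor s/2\rfloor$, then $m\ge s/3$. Otherwise $\nu\le4$, and $\Psi(x)\ge(\log5)\sqrt p/(4n)$. In both cases
\begin{equation}
\Psi(x)\ge\Psi(s^2L/n^2)/9. \label{ninth}
\end{equation}
Let $c_1>0$ be a small constant depending on $\eta$.

First, suppose that $\Psi(x)\le n^{-1/2}$, so that $\psi\le10n^{-1/2}$. Use the second setting of Lemma \ref{hide} with $a=c_1n^{-1/4}$. Then $\beta_0=0$ and $\cv=2a^2/3$. Under $P_{F_1}$, the $Y_i$ are independent of the covariates and have density $\phi_1\{1+(h_a+h_{-a})/3\}$. By \eqref{h}, the chi-square divergence of $P_{F_1}$ from the null model with $\beta_0=0$ and $\sigma=1$ is at most $e^{Cna^4}-1$. Together with Lemma \ref{hide}, this proves the claim for small $c_1$.

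Next, suppose that $\Psi(x)>n^{-1/2}$. This means that $\log(1+\nu)/\nu>\sqrt{n/p}$. Since $\log(1+\nu)\le\sqrt\nu$, we get $\nu<p/n$, and hence $\log(1+\nu)\le L$. Put
\[
N=\Big\lfloor\frac p{4m}\Big\rfloor,\qquad t_1=c_1L,\qquad t_2=c_1\log(1+\nu),\qquad r_g^2=\frac{mt_g}n .
\]
Because $4m\le2s\le n\le p$, we have $N\ge p/(8m)$ and $p_0\ge p/2$. Also $r_2^2\le r_1^2\le c_1/4$.

Take $M$ from Lemma \ref{mix} with $\eta/4$ in place of $\eta$, and let $c_1\le1/M$. Then $e^{Mt_1}\le ep/n$ and $e^{Mt_2}\le1+\nu$. Using $m^4L^2/(n^2p)=\nu^{-2}$, the three terms of $\mathcal E$ are at most
\[
8c_1^3\,\frac{(1+\nu)\log(1+\nu)}{\nu^2}\le16c_1^3,\qquad
\frac{64c_1^2}{\nu^2}\,\frac np\,\frac{ep}n\le64ec_1^2,\qquad
8r_1^4\,\frac np\,\frac{ep}n\le ec_1^2 .
\]
For small $c_1$, Lemmas \ref{mix} and \ref{hide} therefore give
\[
\TV(P_1,P_{F_0})\le\TV(P_1,P_{F_1})+\TV(P_{F_1},Q)+\TV(Q,P_{F_0})\le\eta .
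\]
The law $P_{F_0}$ is a mixture of homoskedastic models with $2m\le s$ nonzero coefficients. In every component of $P_1$, we have $ES_i=0$ and $ES_i^2=1/6$. Hence $\bar V=\tau$, $\sigma(\cdot)^2\le2\bar V$, and
\[
\cv\ge\frac{a^2}6=\frac{r_1^2r_2^2}{96}=\frac{c_1^2}{96}\Psi(x)\ge\frac{c_1^2}{960}\psi,
\]
where the last step uses \eqref{ninth} and $\Psi(x)>n^{-1/2}$.
\end{proof}

\subsection*{B. Proofs of Theorems \ref{upper}--\ref{end}}
Constants may now depend on $\alpha$, $\eta$, $B$, $C_{\min}$, $C_{\max}$, and $K$. Put $\omega^2=\bar V+\delta^T\Sigma\delta$ and $\varrho^2=\Var(V)$. Given $I_1$, the residuals satisfy $ER_i^2=\omega^2$ and are sub-Gaussian with norm at most $C\omega$.

\begin{lem}\label{identity}
We have $|b^TAb'|\le C\varrho\|b\|\|b'\|$ for all vectors $b,b'$. Moreover,
\[
\tfrac13E[R_i^4|I_1]-\omega^4=\varrho^2+2\delta^TA\delta,\qquad
E[H_i|I_1,\ldots,I_4]=\varrho^2+2(\delta-d)^TA(\delta-d').
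\]
\end{lem}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality. Now fix $\delta,d,d'$, and write $R=X^T\delta+\sqrt V\xi$, $u=X^Td$, and $u'=X^Td'$ for one observation. Integrate over $\xi$, and use the formula for fourth moments of normal variables. This gives
\begin{align*}
ER^4-3(ER^2)^2&=3\varrho^2+6\delta^TA\delta,\\
E[uR^3]-3E[uR]\,ER^2&=3d^TA\delta,\\
E[uu'R^2]-E[uu']\,ER^2-2E[uR]\,E[u'R]&=d^TAd'.
\end{align*}
The second identity also holds for $u'$ and $d'$. Hence the mean of $H_i$ is $\varrho^2+2\delta^TA\delta-2(d+d')^TA\delta+2d^TAd'$.
\end{proof}

\begin{lem}\label{pilot}
There is a $c_0>0$ such that each of the following holds with probability at least $1-C/n$.
\begin{itemize}
\item[(a)] If $\lambda=K\sqrt{L/n}$ and $sL\le c_0n$, then $\|\delta\|^2\le C\bar V$.
\item[(b)] If $\lambda=K\sqrt{\log p/n}$ and $s\log p\le c_0n$, then $\|\delta\|^2\le C\bar Vs\log p/n$.
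\end{itemize}
\end{lem}
\begin{proof}
Here $X$ and $\epsilon$ refer to $I_1$, and $|b|=\|b\|/\sqrt{n_1}$. We use the restricted eigenvalue property of Gaussian designs (\citealt{blt}, Section 8). There are $\kappa,c>0$, depending only on $C_{\min}$ and $C_{\max}$, such that if $1\le\bar s\le p$ and $\bar s\log(2ep/\bar s)\le cn$, then with probability at least $1-3e^{-cn}$,
\begin{equation}
|Xb|\ge\kappa\|b\|\quad\text{whenever}\quad\|b\|_1\le4\sqrt{\bar s}\,\|b\|. \label{RE}
\end{equation}
The condition on $\bar s$ holds if $\bar sL/n$ is small enough, because $\bar s\log(2ep/\bar s)=\bar sL+\bar s\log(2n/\bar s)$. By Chebyshev's inequality, $\bar V/2\le|\epsilon|^2\le2\bar V$ with probability at least $1-C/n$. Comparing the objective \eqref{lasso} at $\betahat$ and at $\beta_0$ gives
\begin{equation}
|\epsilon+X\delta|+\lambda\|\delta\|_1\le|\epsilon|+2\lambda\sqrt s\,\|\delta\|. \label{basic}
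\end{equation}

For (a), take $\bar s=\kappa^2/(16\lambda^2)$. Then \eqref{RE} applies because $K$ is large, and $s\le\bar s$ if $c_0$ is small. By \eqref{basic}, $|X\delta|+\lambda\|\delta\|_1\le2|\epsilon|+\kappa\|\delta\|/2$. The left side is at least $\kappa\|\delta\|$, whether or not $\delta$ lies in the cone of \eqref{RE}. Hence $\|\delta\|\le4|\epsilon|/\kappa$.

For (b), Bernstein's inequality and a union bound give $\|X^T\epsilon\|_\infty/n_1\le\lambda|\epsilon|/2$ with probability at least $1-C/n$, because $K$ is large. Then $|\epsilon+X\delta|\ge|\epsilon|-\lambda\|\delta\|_1/2$, and \eqref{basic} yields $\|\delta\|_1\le4\sqrt s\|\delta\|$. Drop the term $\lambda\|\delta\|_1$ from \eqref{basic}, square, and use \eqref{RE} with $\bar s=s$. We obtain
\[
\kappa^2\|\delta\|^2\le8\lambda\sqrt s\,|\epsilon|\,\|\delta\|+4\lambda^2s\|\delta\|^2 .
\]
For small $c_0$, we have $4\lambda^2s\le\kappa^2/2$, and (b) follows.
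\end{proof}

\begin{lem}\label{power}
Let $\betahat$ be any estimator based on $I_1$ with at most $n_1$ nonzero components. Let $s\le n/3$, $L\le n$, $n\le k\le p$, and $z\ge1$. Then $P(T_k>z\,|\,I_1)\ge1-\eta$ whenever
\begin{equation}
\frac{\varrho^2}{\omega^4}\ge C\Big\{\frac{z\sqrt k}n+\frac{s^2L}{n^2}\log\Big(\frac{ep}k\Big)1(k<p)\Big\}. \label{cond}
\end{equation}
\end{lem}
\begin{proof}
Condition on $I_1$. We intersect a bounded number of events. The failure probability of each can be made an arbitrarily small multiple of $\eta$ by enlarging the constants. The vectors $\Delta^{(b)}=\hat\delta^{(b)}-\delta$ are independent and centered, and their covariance matrices are bounded by $C\omega^2I/n$.

First, we bound the part of $\delta$ missed by $J_k$. Each coordinate of $\Delta^{(2)}$ is an average of centered variables with sub-exponential norm at most $C\omega$. Let $t=C_1\omega\{\log(ep/k)/n\}^{1/2}$ with $C_1$ large. Since $\log(ep/k)\le n$, Bernstein's inequality bounds $P(|\Delta^{(2)}_j|>t)$ by an arbitrarily small multiple of $k/p$. By Markov's inequality, we may assume that at most $k/2$ coordinates have $|\Delta_j^{(2)}|>t$.

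The vector $\delta$ has at most $n_1+s\le k/2$ nonzero components. Hence at most $k$ coordinates have $|\hat\delta_j^{(2)}|>t$, and all of them belong to $J_k$. It follows that $|\delta_j|\le t+|\Delta_j^{(2)}|$ for $j\notin J_k$. Outside $J_k$, the vector $\delta$ equals $\beta_0$, which has at most $s$ nonzero components. Markov's inequality for the sum of $(\Delta_j^{(2)})^2$ over the support of $\beta_0$ now gives
\[
\|\delta_{J_k^c}\|^2\le C\omega^2\frac sn\log\Big(\frac{ep}k\Big)1(k<p).
\]
In the same way, $\|\delta_{J_n^c}\|^2\le C\omega^2sL/n$.

Next, condition also on $I_2$. We have
\[
\delta-d=\delta_{J_n^c}-\Delta^{(3)}_{J_n},\qquad\delta-d'=\delta_{J_k^c}-\Delta^{(4)}_{J_k}.
\]
Since $|J_k|\le2k$, we have $E\|\Delta^{(3)}_{J_n}\|^2\le C\omega^2$ and $E\|\Delta^{(4)}_{J_k}\|^2\le C\omega^2k/n$. The variable $(\delta-d)^TA(\delta-d')$ has mean $\delta_{J_n^c}^TA\delta_{J_k^c}$. By the covariance bound and Lemma \ref{identity}, its variance is at most
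\[
\frac{C\omega^2}n\,\varrho^2\big(\|\delta\|^2+E\|\Delta^{(3)}_{J_n}\|^2\big)\le\frac{C\varrho^2\omega^4}n .
\]
We may therefore assume that $\|d\|\le C\omega$, that $\|d'\|\le C\omega\sqrt{k/n}$, and that
\[
E[H_i|I_1,\ldots,I_4]\ge\varrho^2-C\varrho\,\omega^2\Big\{\frac sn\sqrt{L\log(ep/k)}\,1(k<p)+\frac1{\sqrt n}\Big\}\ge\frac{\varrho^2}2 .
\]
The last inequality uses \eqref{cond}.

Finally, condition on $I_1,\ldots,I_4$. The $H_i$ are independent and identically distributed, and H\"older's inequality gives $EH_i^2\le C\omega^8k/n$. By the inequalities of Chebyshev and Markov, we may assume that
\[
\sum H_i\ge n_1\varrho^2/2-C\omega^4\sqrt k,\qquad\sum H_i^2\le C\omega^8k.
\]
Under \eqref{cond}, these imply $T_k>z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Under $H_0$, we have $\varrho=0$ and $A=0$. Given $I_1,\ldots,I_4$, the $H_i$ are then independent copies of a centered polynomial of degree four in normal variables. This polynomial is nonzero, as is seen by setting the covariates to zero. Gaussian hypercontractivity (\citealt{janson}, Chapter 5) gives $E|H_i|^3\le64(EH_i^2)^{3/2}$. The Berry--Esseen theorem for self-normalized sums (\citealt{bg}, \citealt{shao}) states that
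\[
\sup_z|P(T_k\le z)-\Phi(z)|\le\frac{C\,E|H_i|^3}{\sqrt{n_1}\,(EH_i^2)^{3/2}}.
\]
The right side is at most $C/\sqrt n$. The test uses at most $2+\log_2L$ statistics, and their nominal levels sum to at most $\alpha$. This proves (i).

For (ii), Lemma \ref{pilot}(a) gives $\omega^2\le C\bar V$, so $\varrho^2/\omega^4\ge c\,\cv$. It remains to find one statistic in the test for which the braces in \eqref{cond} are at most $C\psi$, with $z$ the larger of $1$ and its critical value. Put $x=s^2L/n^2$ and $\nu=\sqrt p/(nx)$, so that $\psi=n^{-1/2}+x\log(1+\nu)$.

If $\nu\le1$, take $k_0=p$. The braces are at most $C\sqrt p/n=Cx\nu\le C\psi$.

If $\nu>1$, let $j$ be the smallest integer with $2^j\ge4\log(e\nu)$. Then $2^j\le C\log(1+\nu)$. If $2^j>L$, take $k=n$, for which the braces are at most $Cn^{-1/2}+xL\le C\psi$. Otherwise, take $k_j$. We have $\log(ep/k_j)\le2^j$ and $k_j\le2pe^{1-2^j}$, and $z\le C\sqrt{j+1}\le Ce^{2^j/4}$. The braces are at most
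\[
C\frac{\sqrt p}ne^{-2^j/4}+x2^j\le Cx+Cx\log(1+\nu)\le C\psi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
Under $H_0$ and given $I_1$, the $R_i$ are independent $N(0,\omega^2)$ variables. The size is therefore exactly $\alpha$. In general, $ER_i^8\le C\omega^8$. Chebyshev's inequality and Lemma \ref{identity} give
\[
T-2=3(\varrho^2+2\delta^TA\delta)/\omega^4+O_p(n^{-1/2}),
\]
uniformly over the model. In particular, the critical value is $2+O(n^{-1/2})$. By Lemma \ref{pilot}(b), $\omega^2\le C\bar V$ and $|\delta^TA\delta|\le C\varrho\bar Vs\log p/n$. Under the stated alternative with $C$ large, $\varrho^2+2\delta^TA\delta\ge\varrho^2/2$, and the bound on the power follows.

It remains to compare the rate with $\psi$. Since $L\le\log p$ and $\log(1+n\sqrt p)\le C\log p$, we always have $\psi\le n^{-1/2}+C(s\log p/n)^2$. Let $s\le(n^2p)^{1/4-\gamma}$. If $p\le n^{1+\gamma}$, then $s\le n^{3/4-2\gamma}$, and both rates are of order $n^{-1/2}$. If $p>n^{1+\gamma}$, then $L\ge c\log p$ and $n\sqrt p/(s^2L)\ge cp^\gamma$, so $\psi\ge c(s\log p/n)^2$. Theorem \ref{lower} gives the optimality.
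\end{proof}

\begin{proof}[Proof of Theorem \ref{end}]
The first claim of (i) follows from Theorem \ref{unknown}. For the second, apply Theorem \ref{lower} with $s'=\min\{s,\lfloor n/(2L)\rfloor\}$ in place of $s$. We have $s'\ge cn/\log p$ and $L\ge c\log p$. Also $n\sqrt p/(s'^2L)\ge\sqrt p/n\ge p^c$. Hence $\psi(n,p,s')$ is bounded away from zero.

For (ii), let $\betahat$ minimize the residual sum of squares on $I_1$ among vectors with at most $s$ nonzero components, and reject if $T_p>z_\alpha$. The size tends to $\alpha$ by the proof of Theorem \ref{upper}(i). On $I_1$, we have $\|X\delta\|\le2\|\epsilon\|$, and $\delta$ has at most $2s\le n_1/2$ nonzero components.

For $2et\le1$, the smallest singular value of an $n_1\times2s$ standard normal matrix is below $t\sqrt{n_1}$ with probability at most $(2et)^{n_1/2}$ (\citealt{hmt}, Proposition A.3). Take $t=p^{-4s/n_1}/(4e)$, and use a union bound over the at most $p^{2s}$ supports. With probability tending to one, $\omega^2\le C\bar Vp^{8s/n_1}$. Since $n_1\ge n/7$ for large $n$ and $p\le n^2$, this gives
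\[
\frac{\varrho^2}{\omega^4}\ge c\,\cv\, n^{-224s/n}\ge c\,n^{-0.474\gamma}.
\]
On the other hand, $\sqrt p/n\le n^{-\gamma/2}$. Thus \eqref{cond} holds with $k=p$ for every $\eta$, once $n$ is large.

For (iii), fix any variance function. Let the first $n$ coefficients be independent $N(0,b^2)$ variables, and let the others be zero. Let $X_*$ consist of the first $n$ columns of $X$; it is invertible almost surely. Given $(X,\epsilon)$, we have $Y\sim N(\epsilon,b^2X_*X_*^T)$. Its total variation distance from $N(0,b^2X_*X_*^T)$ tends to zero as $b\to\infty$. By dominated convergence, the mixtures for any two variance functions become indistinguishable.
\end{proof}

\end{document}
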